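# Dominators and Exact Complexity for Multiple-objective Eigenvalue Maximization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simultaneous maximization, over a rational polytope, of $k$ quasiconvex functions given as largest generalized eigenvalues of rational affine symmetric matrix functions. The dimension, the number of objectives and the orders of the matrices are unrestricted, and no smoothness or nondegeneracy is assumed. If the denominator matrices are positive definite on the polytope, every feasible point is dominated, up to an error $\varepsilon$, by a point of a face of dimension at most $k-1$ that a small arithmetic circuit computes from the objective values. The circuit may depend on the point, and its size is polynomial in the input length and in $\log\log(1/\varepsilon)$. We also prove that deciding exactly whether a rational target vector is attainable is complete for $\mathrm{NP}^{\mathrm{PosSLP}}$. Equivalently, deciding whether given open spectrahedra cover a polytope is complete for $\mathrm{coNP}^{\mathrm{PosSLP}}$.

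**Key words:** Multiple-objective problems; Quasiconvex maximization; Dominators; Eigenvalue optimization; Arithmetic circuits

## 1. Introduction

Let $S\subset\mathbb R^n$ be a polytope, let $F=(F_1,\dots,F_k)$ have quasiconvex components on $S$, and consider the problem
$$\max_{x\in S}F(x).$$
A vector $z$ is *attainable* if $F(x)\ge z$ for some $x\in S$. A *dominator* is a subset of $S$ in which all attainable vectors are attained.

For $k=1$ the vertices of $S$ form a dominator. Vertices have short descriptions, so the problem is combinatorial. Carrizosa and Plastria [5] proved that, for upper-semicontinuous objectives, the union $\mathscr F^{k-1}$ of the faces of dimension at most $k-1$ is a dominator. They noted that for general $k$ the interest of this fact seemed mostly theoretical [5, Remark 24]. Indeed, $\mathscr F^{k-1}$ is a continuum, and it is all of $S$ when $k>n$. This leaves open whether dominating points have short descriptions when there are many objectives.

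Binary expansions will not do. On $S=[0,2]$, let $F_1(x)=x^2$ and let $F_2(x)=\sqrt2-x$, the largest eigenvalue of $\left(\begin{smallmatrix}1-x&1\\1&-1-x\end{smallmatrix}\right)$. The target $(2,0)$ is attained only at $\sqrt2$. In Section 5 we meet instances whose solutions necessarily have doubly exponentially small nonzero coordinates.

Two general approaches are available. In fixed dimension, polynomial inequalities of fixed degree have short feasibility certificates, see [3]. In variable dimension, attainability for polynomially described objectives belongs to the class $\exists\mathbb R$ of the existential theory of the reals [14], recently placed in the counting hierarchy [11]. But $\exists\mathbb R$ allows arbitrary real numbers to be guessed, so it provides no discretization.

Discrete guesses followed by exact arithmetic give the class $\mathrm{NP}^{\mathrm{PosSLP}}$ [1]. One has $\mathrm{NP}\subset\mathrm{NP}^{\mathrm{PosSLP}}\subset\exists\mathbb R$, and equality of the last two classes is stated as a conjecture in [14]. The constraints $F_i(x)\ge z_i$ are reverse convex [9], or "concave". Miltzow and Schmiermann [12, Section 1.4] left open the complexity of systems of concave constraints, even when each involves two variables, and suggested that they may define a class of their own.

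We treat objectives that are largest generalized eigenvalues of matrices of arbitrary order. This standard family of quasiconvex functions [4] contains linear fractional functions, convex quadratics, and Euclidean and spectral norms. The main results are the following.

* If the data are rational and the denominator matrices are positive definite on $S$, every feasible point is dominated up to $\varepsilon$ by a point of $\mathscr F^{k-1}$ computed from its objective values with a number of arithmetic operations polynomial in the input length and in $\log\log(1/\varepsilon)$ (Theorem 11).
* Exact attainability of a rational target is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete (Theorem 14).

These results give short certificates, not an efficient way to find them, and they do not cover arbitrary quasiconvex functions. They contrast with the corresponding *minimization* problem, which contains semidefinite feasibility. That problem has an exact duality theory [13] and is PosSLP-hard [16], but to our knowledge it is not known to lie in $\mathrm{NP}^{\mathrm{PosSLP}}$.

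The difficulty is that eigenvalues may be multiple, or doubly exponentially close, so that Newton's method has no accessible starting point. We exploit a feature of maximization that underlies the proofs in [5] and [9]: *any* halfspaces missing the strict sublevel sets cut out a polyhedron of points attaining the target. The shapes of the matrix multipliers can therefore be prescribed, leaving only scalars to linear programming duality. With the right shapes, the relevant eigenspaces can be recovered by a short sequence of least squares problems.

Section 2 introduces the objectives and the model of computation. Section 3 treats a one-parameter problem on subspaces, which is used in Section 4 to construct dominating points. Section 5 proves the complexity classification, and Section 6 gives an application to Continuous Location.

## 2. Eigenvalue objectives and circuits

We write $|\cdot|$ for the Euclidean norm (the Frobenius norm for matrices), $\|\cdot\|$ for the operator norm, and $\mathbb I^n=[-1,1]^n$. Logarithms are binary. A *pencil* is an affine map from $\mathbb R^n$ to the real symmetric matrices of some order.

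**DEFINITION 1.** *A function $F_i:S\to\mathbb R$ is an eigenvalue objective if there are pencils $A_i,B_i$, with $B_i\succeq0$ on $S$, such that*
$$F_i(x)=\inf\{t:\ tB_i(x)-A_i(x)\succ0\}.$$

For such a function,
$$F_i(x)\ge z_i\iff\lambda_{\min}\big(z_iB_i(x)-A_i(x)\big)\le0. \tag{2.1}$$
Hence $F_i$ is quasiconvex and upper-semicontinuous.

The choice $B_i=I$ gives $\lambda_{\max}(A_i(x))$, and in particular the spectral norm of any affine matrix function. Pencils of order one give linear fractional functions. A convex quadratic $\ell(x)^TD\ell(x)+c(x)$, with $\ell,c$ affine and $D\succ0$, is obtained from
$$tB_i(x)-A_i(x)=\begin{pmatrix}t-c(x)&\ell(x)^T\\ \ell(x)&D^{-1}\end{pmatrix}.$$

**DEFINITION 2.** *A circuit is a sequence of operations $+,-,\times,\div$, each applied to real inputs, to the constant $1$, or to earlier results. Its size, or cost, is the number of operations. It must not divide by zero on the inputs under consideration.*

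A rational number of bit length $l$ costs $O(l)$, and $2^j$ costs $O(\log(2+|j|))$. Matrix products and inverses of nonsingular matrices have polynomial cost.

**REMARK 3.** We only assert that circuits *exist*. A circuit may thus depend on the instance and on a solution. It may contain suitable pivot orders, and short rational approximations of quantities that depend on the solution. The cost of all such constants is counted.

## 3. One-parameter families of subspaces

In this section we show how to recover an unknown shear of a subspace to very high accuracy. Long steps between a few critical scales are reminiscent of the method of Vavasis and Ye [17].

For a subspace $\mathcal L\subset\mathbb R^d$ with orthogonal projector $\Pi$, and a $d\times d$ matrix $A$, put
$$\delta(A,\mathcal L)=|(I-\Pi)A\Pi|.$$
This seminorm in $A$ measures how far $\mathcal L$ is from being invariant under $A$. Give each coordinate of $\mathbb R^d$ a weight $0$, $1$ or $2$, and let $W$ be the diagonal matrix of weights.

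**LEMMA 4.** *One has:*

1. *For invertible $G$, $\ \delta(GAG^{-1},G\mathcal L)\le\|G\|\,\|G^{-1}\|\,\delta(A,\mathcal L)$.*
2. *There is a nonempty set $\mathcal B\subset\mathbb R$ of $O(d^2)$ points such that, for all real $s$,*
$$\delta(W,2^{sW}\mathcal L)\le4d^2\,2^{-\operatorname{dist}(s,\mathcal B)}.$$

*Proof.* Let $\Pi'$ be the projector onto $G\mathcal L$. Part 1 follows from
$$(I-\Pi')GAG^{-1}\Pi'=(I-\Pi')G\,(I-\Pi)A\Pi\,G^{-1}\Pi'.$$

For Part 2, let $\omega$ be the exterior product of a basis of $\mathcal L$. Decompose it by total weight into orthogonal parts, $\omega=\sum_{j=0}^{2d}\omega_j$. The subspace $2^{sW}\mathcal L$ is represented by $\omega(s)=\sum_j2^{sj}\omega_j$.

Let $W$ act as a derivation on the exterior product of an orthonormal basis of $2^{sW}\mathcal L$. The component of the result orthogonal to that product has norm $\delta(W,2^{sW}\mathcal L)$. Consequently, for every $j_0$,
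$$\delta(W,2^{sW}\mathcal L)^2\le\frac{\sum_j(j-j_0)^2\,4^{sj}|\omega_j|^2}{|\omega(s)|^2}.$$

The lines $s\mapsto sj+\log|\omega_j|$, for $\omega_j\ne0$, have distinct integer slopes. Let $\mathcal B$ consist of $0$ and the abscissae of their crossings. Take $j_0$ to index a highest line at $s$. Every other line is at least $\operatorname{dist}(s,\mathcal B)$ lower, so the right side is at most $(2d)^3\,4^{-\operatorname{dist}(s,\mathcal B)}$. □

Now let $\mathbb R^{d'}$, $d'\le d$, be a parameter space whose coordinates have weights $1$ or $2$. Its weight matrix is also denoted by $W$. Let $\theta\mapsto T(\theta)\in\mathbb R^{d\times d}$ be a linear map with integer coefficients such that
$$T(\theta)T(\theta')=T(\theta')T(\theta),\qquad WT(\theta)-T(\theta)W=T(W\theta),\qquad\|T(\theta)\|\le2|\theta|. \tag{3.1}$$
Since $T(\theta)$ raises weights, $e^{T(\theta)}=I+T(\theta)+T(\theta)^2/2$. Moreover, (3.1) gives
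$$2^{sW}T(\theta)2^{-sW}=T(2^{sW}\theta),\qquad e^{T(\theta)}We^{-T(\theta)}=W-T(W\theta). \tag{3.2}$$

**PROPOSITION 5.** *Let $K\ge2$, $|\theta^*|\le K$, and let $s_1\ge1$ be an integer. Put $\mathcal L_s=2^{sW}e^{T(\theta^*)}\mathcal L$, and suppose that*
$$|\theta|\le K\,\delta(T(\theta),\mathcal L_s)\qquad\text{for all }\theta\text{ and }s=0,1,\dots,s_1. \tag{3.3}$$
*Then a circuit of size polynomial in $d$, $\log K$ and $\log(2s_1)$ computes, from a basis of $\mathcal L$, a vector $\hat\theta$ with $|2^{s_1W}(\hat\theta-\theta^*)|\le1/10$.*

*Proof.* Say that $\hat\theta$ has *level* $s$ if $u=2^{sW}(\hat\theta-\theta^*)$ satisfies $|u|\le1/10$. A short rational vector has level $0$. We raise the level in two ways.

*Short step.* Choose a rational $\hat u$, with entries of $O(\log 2d)$ bits, such that $|\hat u-u|\le1/40$. Then $\hat\theta-2^{-sW}\hat u$ has level $s+1$.

*Long step.* Compute the projector onto
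$$\hat{\mathcal L}=2^{sW}e^{T(\hat\theta)}\mathcal L=e^{T(u)}\mathcal L_s,$$
and then the vector $\hat u$ minimizing $\delta(W-T(W\hat u),\hat{\mathcal L})$. This is a linear least squares problem.

The matrix $e^{T(u)}$ has condition number at most $e^{2/5}<2$ and commutes with every $T(\theta)$. By Lemma 4 and (3.3),
$$|\theta|\le2K\,\delta(T(\theta),\hat{\mathcal L})\qquad\text{for all }\theta. \tag{3.4}$$
In particular, the normal equations are nonsingular.

Put $\eta=\delta(W,\mathcal L_s)$. By (3.2) and Lemma 4, the candidate $u$ has residual at most $2\eta$, and hence so has $\hat u$. Thus $\delta(T(W(\hat u-u)),\hat{\mathcal L})\le4\eta$, and (3.4) gives $|\hat u-u|\le8K\eta$. Therefore $\hat\theta-2^{-sW}\hat u$ has level $s+j$ whenever $j\ge 0$ and $4^j\cdot8K\eta\le1/10$.

Take $\mathcal B$ from Lemma 4, applied to $\mathcal L_0$, and include in it $0$ and $s_1$. Let $r=\operatorname{dist}(s,\mathcal B)$ and $r_0=\lceil\log(320Kd^2)\rceil$. If $r<2r_0$, take a short step. Otherwise take a long step with $j=\lfloor r/4\rfloor$. This is allowed because
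$$4^j\cdot8K\eta\le32Kd^2\,2^{-r/2}\le1/10.$$

Between consecutive points of $\mathcal B\cap[0,s_1]$ there are $O(r_0)$ short steps. Each long step multiplies the distance from the preceding point by at least $9/8$, or the distance to the next point by at most $7/8$. Level $s_1$ is thus reached after $O(d^2(r_0+\log 2s_1))$ steps, each of polynomial cost. □

## 4. Multiple-objective problems

By (2.1), we seek a point at which none of several pencils $X_i$ is positive definite. Once suitable vectors $v_i$ are known, it suffices to solve the linear inequalities $v_i^TX_i(x)v_i\le0$. We construct these vectors one at a time.

### 4.1. FRAMES

Let $M$ be a symmetric matrix of order $q$ with $\lambda_{\min}(M)\le0$. For $\tau>0$ put $P_\tau=(M^2)^{1/2}+\tau I$. A square matrix $G$ is a *$\tau$-frame* for $M$ if
$$\tfrac14I\preceq G^TP_\tau G\preceq12I.$$

**LEMMA 6.** *Let $G$ be a $\tau$-frame and $0<\varepsilon\le\tau$. If $\tau=\varepsilon$ or $\lambda_{\min}(M)\le-\tau$, then a vector $v$ with $v^TMv<\varepsilon|v|^2$ can be computed from $G$ at cost polynomial in $q$.*

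*Proof.* Let $u$ be an eigenvector for $\lambda=\lambda_{\min}(M)$ with $u^TP_\tau u=1$. In both cases
$$u^T(M-\varepsilon I)u=-\frac{|\lambda|+\varepsilon}{|\lambda|+\tau}\le-\frac12.$$
Since $|G^{-1}u|\le2$, there is a short rational vector $w$ within $1/20$ of $G^{-1}u$. Then $v=Gw$ is within $1/5$ of $u$ in the norm defined by $P_\tau$. As $-P_\tau\preceq M-\varepsilon I\preceq P_\tau$, replacing $u$ by $v$ changes the displayed value by at most $2/5+1/25<1/2$. □

**LEMMA 7.** *Let $G$ be a $\tau$-frame and $\lambda_{\min}(M)>-\tau$. Let the columns of $U$ be an orthonormal basis of eigenvectors for the eigenvalues smaller than $\tau$, and let $\rho<\tau$ be the largest modulus of these eigenvalues. From $G$ one can compute, at cost polynomial in $q$, a square matrix $[C,D]$ for which there exist real matrices $Y,R$ with*
$$D+CY=\tau^{-1/2}UR,\qquad\|Y\|\le\tfrac19,\qquad\|R-I\|\le\tfrac19.$$
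*Moreover, for $\sigma>\rho/4$ and $V_\sigma=\sigma^{-1/2}UR$, one has:*

1. *$C^TMC\succeq\frac45I$ and $\|[C,V_\sigma]^TM[C,V_\sigma]\|\le6$.*
2. *If $\sigma\le\tau$ and $\|E\|\le1/10$, then $[C,V_\sigma+CE]$ is a $\sigma$-frame.*

The block $C$ may be empty.

*Proof.* Write the spectral decomposition as $M=U_1\Xi_1U_1^T+U\Xi_2U^T$, where $\Xi_1\succeq\tau I$ and $\|\Xi_2\|=\rho$. Put
$$G_\sigma=[U_1\Xi_1^{-1/2},\ \sigma^{-1/2}U].$$
For $\rho/4<\sigma\le\tau$ we have $I\preceq G_\sigma^TP_\sigma G_\sigma\preceq5I$. In particular, $G^{-1}G_\tau$ and its inverse have norms bounded by an absolute constant. Multiplying $G$ by a short rational approximation of $G^{-1}G_\tau$, we obtain
$$[C,D]=G_\tau(I+\Delta),\qquad\|\Delta\|\le1/10.$$
Partition $\Delta$ accordingly, and put
$$Y=-(I+\Delta_{11})^{-1}\Delta_{12},\qquad R=I+\Delta_{22}+\Delta_{21}Y.$$
These matrices have the stated properties.

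Part 1 follows from $\rho<\tau$, $\rho<4\sigma$ and
$$C^TMC=(I+\Delta_{11})^T(I+\Delta_{11})+\tau^{-1}\Delta_{21}^T\Xi_2\Delta_{21},$$
$$C^TMV_\sigma=(\tau\sigma)^{-1/2}\Delta_{21}^T\Xi_2R,\qquad V_\sigma^TMV_\sigma=\sigma^{-1}R^T\Xi_2R.$$

For Part 2, observe that
$$[C,V_\sigma+CE]=G_\sigma\begin{pmatrix}I+\Delta_{11}&0\\ \sqrt{\sigma/\tau}\,\Delta_{21}&R\end{pmatrix}\begin{pmatrix}I&E\\0&I\end{pmatrix}.$$
The product of the last two factors is within $1/2$ of $I$. The frame inequalities therefore hold with constants $1/4$ and $45/4$. □

### 4.2. LINEARIZING ONE OBJECTIVE

**PROPOSITION 8.** *Let $X_1,\dots,X_k$ be real pencils of orders $q_i$, with $\|X_i\|\le1$ on $\mathbb I^n$. Let $a_1,\dots,a_r$ be affine functions, including all the functions $1\pm x_l$, with $|a_j|\le2$ on $\mathbb I^n$. Put $N=n+r+\sum q_i$. Let $\varepsilon\le1/4$ be a power of $4$, and suppose that some $x^\circ$ satisfies $a_j(x^\circ)\ge\varepsilon$ for all $j$. Let $x^*$ attain*
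$$\gamma^*=\max\Big\{\min_i\big(-\lambda_{\min}(X_i(x))\big):\ a_j(x)\ge0\text{ for all }j\Big\}.$$
*Then, for some $i$, a circuit of size $(N\log\log(4/\varepsilon))^{O(1)}$ computes from the coefficients of the data a vector $v\ne0$ with*
$$v^TX_i(x^*)v\le(\varepsilon-\gamma^*)|v|^2.$$

*Proof.* Put $M_i=X_i(x^*)+\gamma^*I$. Then $|\gamma^*|\le1$, $\|M_i\|\le2$ and $\lambda_{\min}(M_i)\le0$.

We maintain, for each $i$, a power of $4$, $\tau_i\in[\varepsilon,1]$, and a computed $\tau_i$-frame for $M_i$. Initially $\tau_i=1$ and the frame is $I$. If Lemma 6 applies to some $M_i$, we are done. Otherwise we perform the *phase* described below. After it, either Lemma 6 applies, or the total number of eigenvalues of the $M_i$ below their respective $\tau_i$ has decreased. There are thus at most $N$ phases.

At the start of a phase, $\tau_i>\varepsilon$ and Lemma 7 supplies $C_i,D_i,Y_i,U_i,R_i,\rho_i$. Throughout, $O^*(1)$ denotes a quantity bounded in absolute value by a fixed polynomial in $N$.

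*Step 1: multipliers.* Put $Z_i=U_iR_iR_i^TU_i^T\succeq0$. Then $\frac12\le\operatorname{tr}Z_i\le2N$ and $\langle Z_i,M_i\rangle\le2N\rho_i$. Consider the linear program
$$\max\{\gamma:\ \langle Z_i,X_i(x)+\gamma I\rangle\le0\ \ \forall i,\quad a_j(x)\ge0\ \ \forall j\}.$$
It is feasible. Its constraints imply $\lambda_{\min}(X_i(x))\le-\gamma$, so its value is at most $\gamma^*$. By duality, after normalization, there are $\mu_i,\nu_j,\kappa\ge0$ with $\sum\mu_i=1$ such that, identically in $(x,\gamma)$,
$$\sum_i\mu_i\langle Z_i,X_i(x)+\gamma I\rangle-\sum_j\nu_ja_j(x)=\beta(\gamma-\gamma^*)+\kappa. \tag{4.1}$$
Here $\beta=\sum\mu_i\operatorname{tr}Z_i\in[\frac12,2N]$. Evaluating (4.1) at $(x^\circ,\gamma^*)$ gives $\nu_j\le4N/\varepsilon$.

*Step 2: scales.* Let $J=\{i:\mu_i\ge\varepsilon/k\}$, which is nonempty. For $i\in J$, let $\bar\mu_i\le1$ be the least power of $4$ that is at least $\mu_i$, and put
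$$\sigma_i(s)=4^{-s}/\bar\mu_i.$$
Let $s_1$ be the least integer $s\ge0$ such that $\sigma_i(s)\le\max(\varepsilon,\rho_i)$ for some $i\in J$. Since $\sigma_i(0)\ge1$, we have $s_1\ge1$. For $0\le s\le s_1$ and $i\in J$, minimality gives
$$\sigma_i(s)\ge\varepsilon,\qquad\sigma_i(s)>\rho_i/4,\qquad4^{-s}\ge\varepsilon/k. \tag{4.2}$$
The last inequality follows from the first, applied to an index with $\mu_i\ge1/k$.

Hence $\mu_i\rho_i\le4\cdot4^{-s}$ for every $i$, whether or not $i\in J$. Evaluating (4.1) at $(x^*,\gamma^*)$ yields
$$\kappa+\sum_j\nu_ja_j(x^*)\le8N^2\,4^{-s}. \tag{4.3}$$
Let $\bar\nu_j$ be the least power of $2$ that is at least $\max(\nu_j,\varepsilon/k)$. By (4.2) and (4.3),
$$4^s\kappa=O^*(1),\qquad4^s\bar\nu_ja_j(x^*)=O^*(1). \tag{4.4}$$

*Step 3: the subspaces.* For $p=(x_0,x,\gamma)\in\mathbb R^{n+2}$, let $\mathbf X_i(p)$ and $\mathbf a_j(p)$ be the linear functions that equal $X_i(x)+\gamma I$ and $a_j(x)$ when $x_0=1$. Consider the Euclidean space of tuples
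$$h=\big(p,\ (H_i)_{i\in J},\ g,\ (w_j)_{j\le r}\big),$$
where $g$ and $w_j$ are scalars, and $H_i$ is a square matrix partitioned according to $[C_i,D_i]$. Assign weights as follows:

* weight $0$ to $p$ and $H_i^{11}$;
* weight $1$ to $H_i^{12}$ and $H_i^{21}$;
* weight $2$ to $H_i^{22}$, $g$ and $w_j$.

The parameters are $\theta=(\theta_0,(\theta_i)_{i\in J})$. The scalar $\theta_0$ has weight $2$, and $\theta_i$ is a matrix of the same size as $Y_i$, with weight $1$. With $\Theta_i=\left(\begin{smallmatrix}0&\theta_i\\0&0\end{smallmatrix}\right)$, define
$$T(\theta)h=\big(0,\ (\Theta_i^TH_i+H_i\Theta_i)_{i\in J},\ -\theta_0x_0,\ 0\big).$$
This map satisfies (3.1). Its exponential replaces $H_i$ by $(I+\Theta_i)^TH_i(I+\Theta_i)$ and $g$ by $g-\theta_0x_0$.

Put $\alpha_i=(\bar\mu_i\tau_i)^{1/2}\le1$. Let $\mathcal L$ be the image of the injective linear map
$$p\mapsto\Big(p,\ \big([C_i,\alpha_iD_i]^T\mathbf X_i(p)[C_i,\alpha_iD_i]\big)_{i\in J},\ \gamma,\ (\bar\nu_j\mathbf a_j(p))_j\Big).$$
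The numbers $\alpha_i$ and $\bar\nu_j$ are powers of $2$ with exponents $O(\log(N/\varepsilon))$. A basis of $\mathcal L$ can therefore be computed within the asserted cost.

Take $\theta_0^*=\gamma^*$ and $\theta_i^*=\alpha_iY_i$, and write
$$V_i(s)=\sigma_i(s)^{-1/2}U_iR_i=2^s(\alpha_iD_i+C_i\theta_i^*).$$
Then $\mathcal L_s=2^{sW}e^{T(\theta^*)}\mathcal L$ consists of the tuples
$$\Big(p,\ \big([C_i,V_i(s)]^T\mathbf X_i(p)[C_i,V_i(s)]\big)_{i\in J},\ 4^s(\gamma-\gamma^*x_0),\ (4^s\bar\nu_j\mathbf a_j(p))_j\Big).$$

*Step 4: verification of (3.3).* Fix $0\le s\le s_1$, and let $h^*\in\mathcal L_s$ correspond to $p=(1,x^*,\gamma^*)$. By Lemma 7, (4.2) and (4.4),
$$|h^*|=O^*(1),\qquad (H_i^*)^{11}\succeq\tfrac45I.$$
Homogenize (4.1), multiply it by $4^s$, and use $Z_i=\sigma_i(s)V_i(s)V_i(s)^T$ for $i\in J$. This shows that the linear form
$$\zeta(h)=\sum_{i\in J}\frac{\mu_i}{\bar\mu_i}\operatorname{tr}H_i^{22}-\beta g-\sum_j\frac{\nu_j}{\bar\nu_j}w_j+4^s\Big(\sum_{i\notin J}\mu_i\langle Z_i,\mathbf X_i(p)\rangle-\kappa x_0\Big)$$
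vanishes on $\mathcal L_s$. Its norm is $O^*(1)$, by (4.4) and because $4^s\mu_i\le1$ for $i\notin J$.

Given $\theta$, abbreviate $T=T(\theta)$, $\delta=\delta(T,\mathcal L_s)$ and $t^2=\sum_{i\in J}|\theta_i|^2$, with $t\ge0$. The vector $Th^*$ is within $\delta|h^*|$ of $\mathcal L_s$, and $T^2h^*$ is within $2\|T\|\delta|h^*|$ of $\mathcal L_s$. Hence
$$|\zeta(Th^*)|\le O^*(1)\,\delta,\qquad|\zeta(T^2h^*)|\le O^*(1)\,\delta|\theta|.$$
On the other hand, direct computation gives
$$\zeta(T^2h^*)=2\sum_{i\in J}\frac{\mu_i}{\bar\mu_i}\operatorname{tr}\big(\theta_i^T(H_i^*)^{11}\theta_i\big)\ge\tfrac25t^2,\qquad\zeta(Th^*)=\beta\theta_0+O^*(1)\,t.$$
Thus $t^2\le O^*(1)\delta|\theta|$ and $|\theta|\le O^*(1)(\delta+t)$. Together these imply $|\theta|\le O^*(1)\delta$. So (3.3) holds with $K=O^*(1)$.

*Step 5: new frames.* Since $s_1=O(\log(N/\varepsilon))$, Proposition 5 computes, within the asserted cost, matrices $\hat\theta_i$ with $2^{s_1}\|\hat\theta_i-\theta_i^*\|\le1/10$. For every $i\in J$ with $\sigma_i(s_1)\le\tau_i$, Part 2 of Lemma 7 shows that
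$$[C_i,\ 2^{s_1}(\alpha_iD_i+C_i\hat\theta_i)]$$
is a $\sigma_i(s_1)$-frame. For these indices we adopt this frame and replace $\tau_i$ by $\sigma_i(s_1)$. The other frames are kept.

By the choice of $s_1$, some new $\tau_i$ equals $\varepsilon$ or is at most $\rho_i$. In the first case Lemma 6 applies. In the second, an eigenvalue that was in $(-\tau_i,\tau_i)$ has left this interval. If it is negative, Lemma 6 applies. If it is positive, the number of eigenvalues below $\tau_i$ has decreased. None of these numbers increases, so the phase has the required effect. □

### 4.3. DOMINATING POINTS

**THEOREM 9.** *Let $X_1,\dots,X_m$ be real pencils of orders $q_i$, with $\|X_i\|\le1$ on $\mathbb I^n$, and put $N=n+\sum q_i$. Suppose that at some point of $\mathbb I^n$ none of them is positive definite. For every integer $b\ge2$, a circuit of size $(N\log b)^{O(1)}$ computes from their coefficients nonzero vectors $v_1,\dots,v_m$ such that the linear system*
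$$v_i^TX_i(y)v_i\le2^{-b}|v_i|^2\quad(i=1,\dots,m),\qquad y\in\mathbb I^n,$$
*is feasible.*

*Proof.* Let $\varepsilon$ be the largest power of $4$ with $2m\varepsilon\le2^{-b}$. When $v_j$ has been computed, put $f_j(x)=v_j^TX_j(x)v_j/|v_j|^2$. This function is affine, and $|f_j|\le1$ on $\mathbb I^n$.

We show by induction on $l$ that vectors $v_j$ can be computed for a set $\mathcal I$ of $l$ indices, so that some $x\in\mathbb I^n$ satisfies
$$f_j(x)\le2l\varepsilon\quad(j\in\mathcal I),\qquad\lambda_{\min}(X_i(x))\le0\quad(i\notin\mathcal I).$$
For $l=0$ this is the hypothesis.

For $l<m$, apply Proposition 8 to the pencils $X_i$, $i\notin\mathcal I$. As affine constraints use those of the cube and the functions $2(l+1)\varepsilon-f_j$, $j\in\mathcal I$. The point $x^\circ=(1-\varepsilon)x$ has the required slack. Since $x$ is feasible, $\gamma^*\ge0$. We obtain a new index $i$ and a vector $v_i$ with $f_i(x^*)\le\varepsilon$. The point $x^*$ then establishes the claim for $l+1$.

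Each round uses earlier results only as inputs, so the costs of the $m$ rounds add. □

The bound in Theorem 9 involves no condition number. We now return to a polytope given by rational inequalities.

**COROLLARY 10.** *Let $S$ be a polytope of encoding length at most $L$. Let $X_1,\dots,X_k$ be real pencils with coefficients bounded by $2^L$ and with $n+\sum q_i\le L$. Suppose that at some point of $S$ none of them is positive definite. For every integer $b\ge2$, a circuit of size $(L\log b)^{O(1)}$ computes from their coefficients a point $y\in\mathscr F^{k-1}$ and nonzero vectors $v_i$ with*
$$v_i^TX_i(y)v_i\le2^{-b}|v_i|^2\qquad(i=1,\dots,k).$$

*Proof.* Write each inequality of $S$ as $c(x)\le0$, and regard $c$ as a pencil of order one. Rescale the variables and the pencils by factors $2^{L^{O(1)}}$, and apply Theorem 9 with accuracy $2^{-b'}$.

The resulting linear system has a solution that violates the inequalities of $S$ by at most $2^{L^{O(1)}-b'}$. By Hoffman's bound [15, Theorem 10.5], its distance from $S$ obeys a bound of the same form. Hence, for a suitable $b'=b+L^{O(1)}$, some point of $S$ satisfies $f_i\le2^{-b}$ for all $i$, where $f_i=v_i^TX_i(\cdot)v_i/|v_i|^2$ in the original scale.

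As in [5], let $y$ be a vertex minimizing $f_k$ over
$$S\cap\{f_i\le2^{-b}:\ i<k\}.$$
Among $n$ independent constraints active at $y$, at most $k-1$ do not come from $S$. Thus $y\in\mathscr F^{k-1}$. The circuit obtains $y$ by solving these $n$ equations. □

**THEOREM 11.** *Let $F_1,\dots,F_k$ be eigenvalue objectives on a polytope $S$, with $B_i\succ0$ on $S$ and with rational data of total encoding length $L$. For every integer $b\ge2$ there is a finite set $\mathcal R$ of circuits, each of size $(L\log b)^{O(1)}$, with the following property. For every $x\in S$, some circuit in $\mathcal R$ maps $F(x)$ to a point $y\in\mathscr F^{k-1}$ such that*
$$F_i(y)\ge F_i(x)-2^{-b}\qquad(i=1,\dots,k).$$

*Proof.* The concave function $\lambda_{\min}(B_i(\cdot))$ attains its minimum over $S$ at a vertex, so it is at least $2^{-L^{O(1)}}$ on $S$. In particular, $z=F(x)$ is bounded by $2^{L^{O(1)}}$.

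By (2.1), Corollary 10 applies to $X_i=z_iB_i-A_i$. With accuracy $2^{-b'}$ it yields
$$F_i(y)\ge\frac{v_i^TA_i(y)v_i}{v_i^TB_i(y)v_i}\ge z_i-2^{L^{O(1)}-b'}.$$
Take $b'=b+L^{O(1)}$, and let $\mathcal R$ consist of all circuits with $k$ inputs and the resulting size bound. □

## 5. The complexity of attaining a target

PosSLP is the problem of deciding whether a division-free circuit without inputs computes a positive integer [1]. With an oracle for it one can determine the sign of any result of a circuit with rational inputs, by carrying numerators and denominators separately. Division by zero is detected in the same way.

We call ATTAIN the following problem: given a rational polytope $S$ and rational pencils $X_1,\dots,X_k$, is there an $x\in S$ at which no $X_i(x)$ is positive definite? By (2.1), it contains the attainability of a rational target for eigenvalue objectives with rational data. A negative answer means that the open spectrahedra $\{X_i\succ0\}$ cover $S$.

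**PROPOSITION 12.** ATTAIN *belongs to* $\mathrm{NP}^{\mathrm{PosSLP}}$.

*Proof.* We may assume $S\ne\emptyset$. Let $L$ be the input length, and put
$$\gamma^*=\max_{x\in S}\min_i\big(-\lambda_{\min}(X_i(x))\big).$$
The answer is positive exactly when $\gamma^*\ge0$. For a suitable integer $\Gamma=2^{L^{O(1)}}$, the number $\gamma^*$ is the maximum of $\gamma$ over the compact set
$$x\in S,\qquad|v_i|^2=1,\qquad v_i^TX_i(x)v_i+\gamma\le0,\qquad\gamma\ge-\Gamma.$$

We use the following consequence of [10, Theorem 1]. Let a nonempty compact set be defined by $l$ polynomial equations and weak inequalities, of bounded degree, in at most $l$ variables, with integer coefficients of at most $l$ bits. Then the maximum of a coordinate on this set is either zero or at least $2^{-2^{O(l)}}$ in modulus.

We can therefore fix $b=2^{L^{O(1)}}$ such that $\gamma^*\ge-2^{-b}$ implies $\gamma^*\ge0$. Guess a circuit of polynomial size that computes $y$ and $v_1,\dots,v_k$. Use the oracle to verify
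$$y\in S,\qquad|v_i|^2>0,\qquad v_i^TX_i(y)v_i\le2^{-b}|v_i|^2.$$
The number $2^{-b}$ has polynomial cost. Acceptance implies $\gamma^*\ge-2^{-b}$, and hence $\gamma^*\ge0$. Conversely, if $\gamma^*\ge0$, Corollary 10 provides an accepted circuit. □

For hardness we simulate arithmetic in the unit quaternions. The use of commutators to multiply goes back to Ben-Or and Cleve [2], and their use to produce very small rotations is familiar from the Solovay–Kitaev algorithm [6].

**PROPOSITION 13.** *It is $\mathrm{NP}^{\mathrm{PosSLP}}$-hard, under polynomial-time many-one reductions, to decide whether a rational polytope contains a point satisfying given inequalities of the form $\ell(x)^2-x_j\ge0$, with $\ell$ rational and affine.*

*Proof.* *Step 1: a normal form.* Every language in $\mathrm{NP}^{\mathrm{PosSLP}}$ reduces to the following question. Given a CNF formula $\varphi(w)$ and division-free circuits $\Phi_1(w),\dots,\Phi_m(w)$ that take odd values on Boolean inputs, is there a Boolean $w$ satisfying $\varphi$ with all $\Phi_j(w)>0$?

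Indeed, let $w$ describe an accepting computation, including its queries and claimed answers $c_j\in\{0,1\}$, and let $\varphi$ check this description. The value $y_j$ of the $j$th query is computed from its description by a universal circuit, which selects operations and operands by sums with Boolean coefficients. Put $\Phi_j=(2c_j-1)(2y_j-1)$.

The conditions $0\le w_l\le1$ and $w_l^2-w_l\ge0$ make $w$ Boolean, and clauses are linear inequalities. It remains to express the signs of the $\Phi_j$.

*Step 2: exact products.* Call a quaternion *forced* if its coordinates are affine functions of the variables introduced so far, and if, for each $w$, the constraints determine it and give it norm one. Given forced $p,q$, add variables $y_{ac}^\pm\in[0,4]$, for $a,c=1,\dots,4$, subject to
$$y_{ac}^\pm\le(p_a\pm q_c)^2,\qquad\sum_{a,c}(y_{ac}^++y_{ac}^-)\ge16.$$
The squares on the right sum to exactly $16$, so these constraints hold precisely when all are equalities. Then $p_aq_c=(y_{ac}^+-y_{ac}^-)/4$, and the product $pq$ is forced.

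The conjugate $\bar p$ is also forced, as is the image of $p$ under the automorphism $\psi:\mathbf i\mapsto\mathbf j\mapsto\mathbf k\mapsto\mathbf i$. With $p'=\psi(p)$ and $q'=\psi^2(q)$, define
$$p\odot q=1+\big((p'-1)(q'-1)-(q'-1)(p'-1)\big)\bar p'\bar q'. \tag{5.1}$$
For unit quaternions this equals $p'q'\bar p'\bar q'$, so it is forced too.

*Step 3: a small rotation.* Call a unit quaternion $q$ *$\tau$-small* if $\tau>0$ and $|q-1-\tau\mathbf i|\le2\tau^2$. Suppose this holds with $\tau$ below a suitable absolute constant. By (5.1),
$$u=q\odot q-1=2\tau^2\mathbf i+O(\tau^3).$$
Let $\tau'$ be twice the $\mathbf i$-coordinate of $u$. Then $0<\tau'\le5\tau^2$ and $|u|\le\tau'$. Put $\tilde u=\mathbf i u\mathbf i^{-1}$. Since $2\operatorname{Re}u=-|u|^2$,
$$(1+u)(1+\tilde u)=1+\tau'\mathbf i-|u|^2+u\tilde u$$
is $\tau'$-small.

Start from a fixed rational point of the unit circle, close to $1$ and with positive $\mathbf i$-coordinate. After $l$ repetitions we have a forced $\tau$-small quaternion $q$ with $\tau\le2^{-2^l}$.

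*Step 4: simulation.* Write $q=1+\tau\mathbf i+\tau^2r$, with $|r|\le2$. Keep $r$ fixed, and replace $\tau$ by a central real indeterminate $t$. Say that a quaternion polynomial has *type* $(a,e)$, with integers $a$ and $e\ge1$, if it equals $1+at^e\mathbf i$ modulo $t^{e+1}$. The operations act on types as follows:

* the product of types $(a,e)$ and $(a',e)$ has type $(a+a',e)$;
* conjugation changes the sign of $a$;
* by (5.1), $\odot$ takes types $(a,e)$ and $(a',e')$ to type $(2aa',e+e')$.

Represent an integer $v$ by a pair $(P,Q)$ of types $(cv,e)$ and $(c,e)$, for some integer $c>0$. The constant $1$ is represented by $(q,q)$, and a bit $w_l$ by $(1+w_l(q-1),q)$. The first member $P$ of the latter pair is forced by the linear constraints
$$\|P-q\|_\infty\le2(1-w_l),\qquad\|P-1\|_\infty\le2w_l.$$
The product and the sum of integers represented by $(P,Q)$ and $(P',Q')$ are represented by
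$$(P\odot P',\ Q\odot Q')\qquad\text{and}\qquad\big((P\odot Q')(P'\odot Q),\ Q\odot Q'\big).$$
Negation conjugates $P$. All the $\Phi_j$ are thus represented after a polynomial number $m'$ of operations.

The sum of the moduli of the coefficients of a polynomial is initially at most $4$. One operation replaces a bound $\Lambda\ge4$ by at most $\Lambda^5$. All these sums are therefore at most $4^{5^{m'}}$.

With $O(m')$ repetitions in Step 3 we ensure $\tau<4^{-5^{m'}}$. At $t=\tau$, the $\mathbf i$-coordinate of each constructed polynomial of type $(a,e)$, with $a\ne0$, then has the sign of $a$. Since $\Phi_j(w)\ne0$, the condition $\Phi_j(w)>0$ is equivalent to the nonnegativity of the $\mathbf i$-coordinate of the first member of its pair. This is a linear inequality. All variables are bounded, so the reduction is complete. □

Convex quadratics are eigenvalue objectives. Propositions 12 and 13 therefore give the classification.

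**THEOREM 14.** ATTAIN *is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete. So is the problem of deciding whether a rational target is attainable for eigenvalue objectives with rational data on a rational polytope, and this remains true for convex quadratic objectives. Deciding whether open spectrahedra given by rational pencils cover a rational polytope is $\mathrm{coNP}^{\mathrm{PosSLP}}$-complete.*

**REMARK 15.** The concave constraint $xy\le1$, singled out in [12], says that neither $\left(\begin{smallmatrix}x&1\\1&y\end{smallmatrix}\right)$ nor $\left(\begin{smallmatrix}-x&1\\1&-y\end{smallmatrix}\right)$ is positive definite. Systems of such constraints over a rational polytope therefore lie in $\mathrm{NP}^{\mathrm{PosSLP}}$. They are not $\exists\mathbb R$-hard unless $\exists\mathbb R=\mathrm{NP}^{\mathrm{PosSLP}}$.

It matters that $S$ is a polytope. Bounded systems of linear constraints and equations $y_j=x_j^2$ are $\exists\mathbb R$-hard [12, Theorem 10]. These equations are equivalent to the inequalities $x_j^2-y_j\ge0$ together with the single convex constraint $\sum_j(x_j^2-y_j)\le0$.

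It also matters that we maximize. In Step 1 of the proof of Proposition 8 we chose the matrices $Z_i$ and still obtained the bound $\gamma^*$. For constraints $X_i(x)\succeq0$ this choice is not available, and our proof does not apply to semidefinite feasibility.

## 6. Application: Location of several semi-obnoxious facilities

For one facility in the plane, the biobjective model of [5, Section 5] reduces to a search along segments. With many facilities, or in higher dimension, no such reduction is available. We consider the following model, in which all data are rational and both $n$ and $m$ are part of the input.

Facilities $x_1,\dots,x_m\in\mathbb R^n$ are to be located, each in a given finite union of polytopes. Each point $a$ of a finite set $\mathscr A^+$ uses its cheapest facility, so that the transportation cost is
$$\sum_{a\in\mathscr A^+}\min_j g_a\big(\gamma_a(x_j-a)\big).$$
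The gauge $\gamma_a$ is given as a maximum of linear forms. The concave function $g_a$ is given as a minimum of nondecreasing affine functions.

Nuisance is measured in a norm given as $\|u\|_A=\lambda_{\max}(A(u))$, with $A$ a linear pencil. The Euclidean norm, the spectral norm of a matrix, and polyhedral norms given by their facets are of this form. The points of a finite set $\mathscr A^-$ want the facilities far away. We may prescribe a lower bound on each of
$$\|x_j-a\|_A\quad(a\in\mathscr A^-),\qquad\|x_j-x_l\|_A\quad(j\ne l),\qquad\sum_{a\in\mathscr A^-}\min_j\|x_j-a\|_A.$$

**PROPOSITION 16.** *Deciding whether some location meets all these lower bounds within a given transportation budget belongs to $\mathrm{NP}^{\mathrm{PosSLP}}$.*

*Proof.* Guess a polytope for each facility. For each $a\in\mathscr A^+$, guess the facility it uses and the affine piece of $g_a$. With one bounded auxiliary variable for each gauge value, the budget constraint becomes polyhedral.

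For $a\in\mathscr A^-$, introduce a bounded variable $r_a$ with $r_a\le\|x_j-a\|_A$ for all $j$. The bound on the sum of distances becomes a linear inequality in the $r_a$. Every remaining constraint has the form $\|u\|_A\ge r$, with $u$ and $r$ affine in the variables. It says that $rI-A(u)$ is not positive definite, so Proposition 12 applies. □

In particular, packing Euclidean balls with rational radii into a rational box belongs to $\mathrm{NP}^{\mathrm{PosSLP}}$, in any dimension. This problem is NP-hard already for circles in a square [7]. By Corollary 10, whenever a packing exists there is a circuit of polynomial size computing one to doubly exponential accuracy. An approximation of this kind is what drives the exact decision procedure of [8] for monotone probabilistic polynomial systems, where Newton's method converges from the origin. Here the guessed circuit takes the place of a convergent iteration.

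## References

1. Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J. and Miltersen, P.B. (2009), On the complexity of numerical analysis, *SIAM Journal on Computing* 38: 1987–2006.
2. Ben-Or, M. and Cleve, R. (1992), Computing algebraic formulas using a constant number of registers, *SIAM Journal on Computing* 21: 54–58.
3. Bienstock, D., Del Pia, A. and Hildebrand, R. (2023), Complexity, exactness, and rationality in polynomial optimization, *Mathematical Programming* 197: 661–692.
4. Boyd, S. and El Ghaoui, L. (1993), Method of centers for minimizing generalized eigenvalues, *Linear Algebra and its Applications* 188/189: 63–111.
5. Carrizosa, E. and Plastria, F. (2000), Dominators for multiple-objective quasiconvex maximization problems, *Journal of Global Optimization* 18: 35–58.
6. Dawson, C.M. and Nielsen, M.A. (2006), The Solovay–Kitaev algorithm, *Quantum Information and Computation* 6: 81–95.
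7. Demaine, E.D., Fekete, S.P. and Lang, R.J. (2010), Circle packing for origami design is hard, arXiv:1008.1224.
8. Etessami, K., Stewart, A. and Yannakakis, M. (2017), A polynomial time algorithm for computing extinction probabilities of multitype branching processes, *SIAM Journal on Computing* 46: 1515–1553.
9. Hillestad, R.J. and Jacobsen, S.E. (1980), Reverse convex programming, *Applied Mathematics and Optimization* 6: 63–78.
10. Jeronimo, G., Perrucci, D. and Tsigaridas, E. (2013), On the minimum of a polynomial function on a basic closed semialgebraic set and applications, *SIAM Journal on Optimization* 23: 241–255.
11. Meiburg, A. (2026), $\exists\mathbb R\subseteq\mathsf{CH}$, arXiv:2610.10514.
12. Miltzow, T. and Schmiermann, R.F. (2021), On classifying continuous constraint satisfaction problems, arXiv:2106.02397.
13. Ramana, M.V. (1997), An exact duality theory for semidefinite programming and its complexity implications, *Mathematical Programming* 77: 129–162.
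14. Schaefer, M., Cardinal, J. and Miltzow, T. (2024), The existential theory of the reals as a complexity class: A compendium, arXiv:2407.18006.
15. Schrijver, A. (1986), *Theory of Linear and Integer Programming*, Wiley.
16. Tarasov, S.P. and Vyalyi, M.N. (2008), Semidefinite programming and arithmetic circuit evaluation, *Discrete Applied Mathematics* 156: 2070–2078.
17. Vavasis, S.A. and Ye, Y. (1996), A primal-dual interior point method whose running time depends only on the constraint matrix, *Mathematical Programming* 74: 79–120.
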